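\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pgw}{\mathsf{PGW}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\ar}{\mathsf{ar}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
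\newcommand{\define}[1]{\textbf{#1}}

\title{Stability of partial Gromov-Wasserstein registration\\ on generic surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Gromov-Wasserstein (GW) distances are designed to register shapes which overlap only in part. We ask whether a partial matching of small distortion has to be the correct one. On a generic smooth closed surface, we show that a matching of the surface with itself which uses a fraction $\delta$ of the area and has mean distortion $\sigma$ moves all but a prescribed fraction of its mass by at most $\delta^{-3-o(1)}\sigma$. No regularity is required of the matching or of the matched region. The exponent $3$ is optimal on a nonempty open set of metrics, and no exponent below $11/4$ is valid on any closed surface. It follows that an optimal partial GW coupling locates a noisy fragment of a generic surface, on an explicit share of its mass, when fewer than half of the data are outliers. The same method determines, for every pair of smooth closed surfaces, the exponent with which the partial GW distance decays as the matched mass tends to zero. This exponent is read off from the Newton polygon of the difference of the Gaussian curvatures, and it is at most $3$ for generic pairs.
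\end{abstract}

\section{Introduction}

To register two shapes is to decide which point of one corresponds to which point of the other. For shapes which bend without stretching, the natural criterion is that geodesic distances should be preserved. M\'emoli \cite{Mem} turned this criterion into the \textit{Gromov-Wasserstein (GW) distance} between metric measure spaces $(X,d_X,\mu_X)$ and $(Y,d_Y,\mu_Y)$, which is the least value of the \textit{distortion}
\begin{equation}\label{eq:dis}
\dis_p(\pi)=\left(\int_{X\times Y}\int_{X\times Y}|d_X(x,x')-d_Y(y,y')|^p\,d\pi(x,y)\,d\pi(x',y')\right)^{1/p}
\end{equation}
over couplings $\pi$ of $\mu_X$ and $\mu_Y$. A minimizer is then used as the registration.

Real data are incomplete and contain outliers. Chapel, Alaya and Gasso \cite{CAG} therefore proposed to match only a fraction $\delta$ of the mass. Chhoa et al.\ \cite{CIJ} developed the metric geometry of this \textit{partial GW problem}, and built from it a metric whose value is stable under a class of contaminations. Gong, Nietert and Goldfeld \cite{GNG} showed that, for Euclidean data with moment bounds, the partial GW value is a minimax optimal robust estimator in the population limit. These results concern the optimal \emph{value}. The purpose of the construction is the optimal \emph{coupling}, and one would like to know that it is correct. If a noisy fragment of a surface is matched back to the surface, does it land where it came from, and how much noise can a small fragment tolerate?

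There are two difficulties. The optimization is free to choose the matched region, which may be thin, fractal or scattered, and the coupling need not come from a map. Also, any two small pieces of surface are nearly isometric, and matching a few derivatives of the curvature makes them much more so. False matches of very low distortion therefore occur even on surfaces without symmetries. This paper determines how low that distortion can be.

\paragraph{Main Contributions and Outline.}
Throughout, surfaces are smooth and closed, and a fragment carries the distances of the surface that it comes from. Section \ref{sec:basics} fixes notation and describes the distance function on a thin box around a geodesic segment.

Section \ref{sec:asymptotics} reduces partial matching to a finite-dimensional problem. Theorem \ref{thm:box} extracts from an arbitrary partial coupling a pair of thin boxes, of area at least about $\delta$, on which the distortion controls the difference of the Gaussian curvatures. Proposition \ref{prop:upper} is a converse. Together they give Theorem \ref{thm:exponent}: for \emph{every} pair of surfaces and every $p\in[1,\infty]$, the partial GW distance at mass $\delta$, normalized as in \cite{CIJ}, is
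\[
\delta^{\alpha+o(1)}\qquad(\delta\to0).
\]
The exponent $\alpha$ is rational or infinite, and is given by an explicit formula in the Taylor series of the two curvatures. This also describes the robust metric of \cite{CIJ} for small values of its parameter (Corollary \ref{cor:robust}).

Section \ref{sec:stability} contains the main result, Theorem \ref{thm:main}. Let $M$ be a generic surface, either abstract or embedded in $\R^3$, and let $\eta>0$. Then there is a constant $C=C(M,\eta)$ such that every probability measure $\pi$ on $M\times M$ with first marginal at most $\delta^{-1}\mu_M$ satisfies
\[
\pi\bigl\{(x,y): d_M(x,y)>C\tau^{-6}\delta^{-3-\eta}\,\dis_1(\pi)\bigr\}\le\tau\qquad\text{for all }\tau\in(0,1).
\]
The registration error is thus linear in the noise, with condition number at most $\delta^{-3-o(1)}$, uniformly over all shapes of the overlap. The genericity assumption is an explicit condition on four derivatives of the curvature (Definition \ref{def:sep} and Proposition \ref{prop:generic}). Corollary \ref{cor:outliers} deduces that globally optimal partial GW couplings recover the ground truth, on an explicit share of the mass, when fewer than half of the data are outliers. Theorem \ref{thm:sharp} shows that $3$ cannot be lowered on a nonempty open set of metrics, and that it cannot be lowered below $11/4$ on any surface. We do not know whether the factor $\delta^{-\eta}$ can be removed, and we do not address the computation of optimal couplings.

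\section{Basics of Partial Matchings between Surfaces}\label{sec:basics}

This section collects the definitions and the local geometry that are needed later.

\subsection{Background}

\paragraph{Relaxed couplings.}
We follow the notation of \cite{CIJ}. A \define{pmm-space} is a metric space with a Borel probability measure; all of ours are compact. For compact pmm-spaces $X,Y$ and $\eps=(\eps_1,\eps_2)\in[0,\infty)^2$, the set $\C_\eps(\mu_X,\mu_Y)$ of \define{relaxed couplings} consists of the probability measures $\pi$ on $X\times Y$ whose marginals satisfy $\pi_X\le(1+\eps_1)\mu_X$ and $\pi_Y\le(1+\eps_2)\mu_Y$. The \define{partial GW distance} is
\[
\pgw_{\eps,p}(X,Y)=\inf_{\pi\in\C_\eps(\mu_X,\mu_Y)}\dis_p(\pi),
\]
with an essential supremum in \eqref{eq:dis} if $p=\infty$. The infimum is attained \cite[Section 2.3]{CIJ}. A scalar $\eps$ stands for $(\eps,\eps)$, and then $\delta=1/(1+\eps)$ is the \define{matched mass}. For probability measures, $\dis_1\le\dis_p\le\dis_\infty$.

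\paragraph{Surfaces and frames.}
A \define{surface} is a closed connected smooth Riemannian $2$-manifold $M$, with its geodesic distance $d_M$ and its normalized area measure $\mu_M$. A \define{frame} is a linear isometry $v:\R^2\to T_{x_v}M$, of either orientation. The frames form a compact $3$-manifold $FM$. We fix a Riemannian distance on $FM$, truncate it at $1$, and call it $d_F$.

Let $K$ be the Gaussian curvature. A frame gives normal coordinates $\exp_v(z)=\exp_{x_v}(vz)$, in which we write
\[
K_v(z)=K(\exp_v z)\sim\sum_{i,j\ge0}a_{ij}(v)\,z_1^iz_2^j,\qquad D_v(z,z')=d_M(\exp_vz,\exp_vz')^2 .
\]
Given a second surface $N$ and frames $v\in FM$, $u\in FN$, the \define{curvature difference} is $h=K_u-K_v$. For $0<w\le L\le1$ we put
\[
B(L,w)=[-L,L]\times[-w,w],\qquad \norm{h}_{m,L,w}=\max_{i+j\le m}|a_{ij}(u)-a_{ij}(v)|\,L^iw^j .
\]
The norm $\norm{h}_{C^{m+1}}$ is taken on the unit disc. We write $z\wedge z'=z_1z_2'-z_2z_1'$ and $z^\perp=(-z_2,z_1)$. For a polynomial $P$, the largest modulus of a coefficient is $\norm P$.

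\begin{convention}
Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on the surfaces and on the parameters $m$ and $\eta$. The radius $r_0>0$ is sufficiently small in terms of the surfaces. In particular, it is much smaller than their injectivity radii.
\end{convention}

\subsection{Geometry of Thin Boxes}

Let $J_z$ solve $J_z''(s)=-|z|^2K_v(sz)J_z(s)$ on $[0,1]$, with $J_z(0)=0$ and $J_z'(0)=1$. In normal coordinates the metric is
\begin{equation}\label{eq:metric}
g=|dz|^2-q_v(z)\,(z\wedge dz)^2,\qquad q_v(z)=\frac{1-J_z(1)^2}{|z|^2}.
\end{equation}
Integrating the equation shows that $(1-J_z(1))/|z|^2$ and $(1-J_z'(1))/|z|^2$ are smooth in $(v,z)$, and so is $q_v(z)$. The next two lemmas hold uniformly in the aspect ratio $w/L$.

\begin{lemma}[Distances in a Thin Box]\label{lem:thin}
Let $0<w\le L\le r_0$ and $z,z',z''\in B(L,w)$. Let $\gamma:[0,1]\to\R^2$ be the minimizing geodesic from $z$ to $z'$ in normal coordinates, and let $\ell(s)=(1-s)z+sz'$.
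\begin{enumerate}[(A)]
\item $\norm{\gamma_1-\ell_1}_{C^1}=O(L^3)$ and $\norm{\gamma_2-\ell_2}_{C^1}=O(L^2w)$. In particular, $\gamma$ stays in $B(2L,2w)$ and $\gamma\wedge\gamma'=z\wedge z'+O(L^3w)$.
\item $D_v(z,z')=|z-z'|^2+O((z\wedge z')^2)$ whenever $|z|,|z'|\le r_0$.
\item $\partial_{z_1}D_v=2(z_1-z_1')+O(L^3)$ and $\partial_{z_2}D_v=2(z_2-z_2')+O(L^2w)$.
\item If $x,x',x''$ are the images of $z,z',z''$ under $\exp_v$, then
\[
A(x,x',x''):=|\exp_x^{-1}x'\wedge\exp_x^{-1}x''|=|(z'-z)\wedge(z''-z)|+O(L^3w).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\gamma|,|\gamma'|=O(L)$. The Christoffel symbols are $O(|z|)$, and $\Gamma^2_{11}=O(|z_2|)$ because the first axis is a geodesic. Hence $\gamma_1''=O(L^3)$ and $|\gamma_2''|\le CL^2(|\gamma_2|+|\gamma_2'|)$. Since $\gamma-\ell$ vanishes at both endpoints, the first bound in (A) follows, and
\[
\norm{\gamma_2-\ell_2}_{C^1}\le CL^2\bigl(w+\norm{\gamma_2-\ell_2}_{C^1}\bigr).
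\]
The last term is absorbed for small $r_0$.

For (B), we may assume $z\wedge z'\ne0$. Rotate the frame so that the longer vector is $(L,0)$, and take $w=|z\wedge z'|/L$. By \eqref{eq:metric} and (A), the Riemannian and Euclidean energies of $\gamma$ differ by $O(L^2w^2)$, and so do those of $\ell$. Each curve minimizes one of the two energies.

For (C), the first variation of $D_v$ at $z$ in the direction $b$ is
\[
-2\ip{\gamma'(0)}{b}+2q_v(z)\,(z\wedge\gamma'(0))\,(z\wedge b),
\]
and we apply (A). Finally, $\exp_x^{-1}x'$ has coordinates $\gamma'(0)$ and the area form is $(1+O(L^2))\,dz_1\wedge dz_2$, so (D) also follows from (A).
\end{proof}

On a box $B(L,w)$ we use the \define{normalized coordinates} $\xi=(z_1/L,z_2/w)$. To a polynomial $P(\xi)$ we associate
\begin{equation}\label{eq:Q}
Q(\xi)=2\int_0^1s(1-s)P(s\xi)\,ds,\qquad
\Omega(\xi,\xi')=(\xi\wedge\xi')\int_0^1Q((1-s)\xi+s\xi')\,ds .
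\end{equation}
Thus $\Omega(\xi,\xi')$ is the integral of the $1$-form $Q\,(\xi_1d\xi_2-\xi_2d\xi_1)$ over the segment from $\xi$ to $\xi'$.

\begin{lemma}[Comparison of Two Surfaces]\label{lem:compare}
Let $v\in FM$, $u\in FN$ and $0<w\le L\le r_0$. Suppose that $P$ has degree at most $m$ and that $|h(L\xi_1,w\xi_2)-P(\xi)|\le\rho$ on $[-2,2]^2$. Then, for $z,z'\in B(L,w)$,
\[
\frac{D_u(z,z')-D_v(z,z')}{L^2w^2}=-(\xi\wedge\xi')\,\Omega(\xi,\xi')+O(L^2\norm P+\rho).
\]
\end{lemma}

\begin{proof}
Let $H=\sup_{B(2L,2w)}|h|\le C\norm P+\rho$, and let $\tilde J_z$ be the Jacobi function of $u$. For $z\in B(2L,2w)$, the difference $y=\tilde J_z-J_z$ has zero initial data and solves $y''=-|z|^2(K_u(sz)y+h(sz)J_z)$. Therefore
\begin{equation}\label{eq:jacobi}
\norm{\tilde J_z-J_z}_{C^1}\le C|z|^2H .
\end{equation}
Since $J_z(s)$ and $\tilde J_z(s)$ are $s+O(L^2)$, integrating the equation twice gives
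\[
q_u(z)-q_v(z)=2\int_0^1s(1-s)h(sz)\,ds+O(L^2H)=Q(\xi)+O(L^2\norm P+\rho).
\]
Now let $z,z'\in B(L,w)$, and let $\gamma,\tilde\gamma$ be the geodesics of $M$ and $N$ joining them. Using each as a competitor for the other, we obtain
\[
-\int_0^1(q_u-q_v)(\tilde\gamma)\,(\tilde\gamma\wedge\tilde\gamma')^2\,ds\le D_u-D_v\le-\int_0^1(q_u-q_v)(\gamma)\,(\gamma\wedge\gamma')^2\,ds .
\]
By Lemma \ref{lem:thin}(A), in normalized coordinates both curves are within $O(L^2)$ of the straight segment in $C^1$. After division by $L^2w^2$, both bounds therefore have the stated form.
\end{proof}

\section{Small-Mass Asymptotics of \texorpdfstring{$\pgw$}{PGW}}\label{sec:asymptotics}

We show that matching two copies of $B(L,w)$ costs $Lw^2$ times the curvature difference on the box, and that no partial matching does substantially better.

\subsection{From Boxes to Couplings}

Let $F_v(t,s)$ be the point reached from $\exp_v(t,0)$ by following, for signed length $s$, the geodesic with initial direction $\partial_{z_2}$. These are \define{Fermi coordinates}.

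\begin{proposition}[Matching Two Boxes]\label{prop:upper}
Let $v\in FM$, $u\in FN$ and $0<w\le L\le r_0$. Let $\pi$ be the image under $(F_v,F_u)$ of the uniform probability measure on $B(L/100,w/100)$. Then
\[
\pi_M\le\frac{C}{Lw}\mu_M,\qquad\pi_N\le\frac C{Lw}\mu_N,\qquad\dis_\infty(\pi)\le CLw^2\sup_{B(2L,2w)}|h| .
\]
\end{proposition}

\begin{proof}
The marginal bounds hold because the Fermi charts are nearly isometric. Call the supremum $H$. We first compare the curvatures in Fermi coordinates. Describe a unit speed geodesic of $M$ by its normal coordinates $\gamma$ and by the angle $\phi$ of its velocity in the radially parallel frame. Then
\[
\gamma'=\Pi(\gamma)(\cos\phi,\sin\phi),\qquad\phi'=\frac{1-J_\gamma'(1)}{|\gamma|^2}\,\gamma\wedge\gamma',
\]
where the matrix $\Pi(z)$ fixes $z$ and divides $z^\perp$ by $J_z(1)$. This system is smooth. By \eqref{eq:jacobi}, it differs by $O(H)$ on $B(2L,2w)$ from the system for $N$. For $(t,s)\in B(L/2,w/2)$, the geodesics defining $F_v(t,s)$ and $F_u(t,s)$ have the same initial data and stay in $B(2L,2w)$. By Gr\"onwall's inequality, the normal coordinates of their endpoints differ by $O(H)$. Hence
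\[
|K_N\circ F_u-K_M\circ F_v|\le CH\qquad\text{on }B(L/2,w/2).
\]
In Fermi coordinates the metric is $f^2dt^2+ds^2$, where $f_{ss}=-Kf$, $f(t,0)=1$ and $f_s(t,0)=0$. The functions $f$ of the two surfaces therefore differ by $O(Hw^2)$, and the two lengths of any curve in $B(L/2,w/2)$ agree up to a factor $1+O(Hw^2)$.

It remains to see that the relevant geodesics stay in this box. The charts $F_v$ and $\exp_v$ are nearly isometric and agree on the first axis, so for small $w'\le L'$,
\[
F_v(B(L',w'))\subset\exp_v(B(3L',3w')),\qquad\exp_v(B(L',w'))\subset F_v(B(5L',5w')).
\]
By Lemma \ref{lem:thin}(A), minimizing geodesics between points of $F_v(B(L/100,w/100))$ lie in $F_v(B(L/2,w/2))$, and likewise for $u$. They have length $O(L)$, which gives the claim.
\end{proof}

\subsection{From Couplings to Boxes}

The converse is the technical core of the paper. It uses only one marginal constraint.

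\begin{theorem}[Box Extraction]\label{thm:box}
Let $M,N$ be surfaces, $m\ge0$ and $0<\eta\le1/6$. Let $\delta\in(0,1]$, and let $\pi$ be a probability measure on $M\times N$ with $\pi_M\le\delta^{-1}\mu_M$. Then there are frames $v,u$ with $(x_v,x_u)\in\supp\pi$, and numbers $0<w\le L\le\delta^\eta$, such that $Lw\ge c\,\delta^{1+6\eta}$ and
\begin{equation}\label{eq:box}
\norm h_{m,L,w}\le C\delta^{-12\eta}\,\frac{\dis_1(\pi)}{Lw^2}+CL^{m+1}\norm h_{C^{m+1}} .
\end{equation}
\end{theorem}

The proof finds a box in which $\pi$ is not concentrated near any line. In that box, approximate preservation of distances forces the integrals of a weighted curvature difference over triangles to be small. The following lemma shows that such integrals determine a polynomial. Write $T_R(a,b,c)$ for the oriented integral of $R$ over the triangle with vertices $a,b,c$, and put $e=(1,0)$.

\begin{lemma}\label{lem:triangles}
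Given $m$, $\eta>0$ and $C_0$, there are $s_0,c_0>0$ with the following property. Let $\nu$ be a probability measure on $[-1,1]^2$ which gives mass at most $C_0s^\eta$ to the $s$-neighborhood of every line, for all $s\ge s_0$. Then every polynomial $R$ of degree at most $m$ satisfies
\[
\iint\bigl|\xi_2\,\xi_2'\,(\xi\wedge\xi')\,T_R(e,\xi,\xi')\bigr|\,d\nu(\xi)\,d\nu(\xi')\ge c_0\norm R .
\]
\end{lemma}

\begin{proof}
Otherwise, compactness gives a polynomial $R$ with $\norm R=1$ and a probability measure $\nu$ which vanishes on every line, such that the integral is zero. The factor $\xi_2\xi_2'(\xi\wedge\xi')$ is nonzero almost everywhere, so $T_R(e,\cdot,\cdot)$ vanishes on $(\supp\nu)^2$. Since
\[
T_R(a,b,c)=T_R(e,a,b)+T_R(e,b,c)+T_R(e,c,a),
\]
the polynomial $T_R$ vanishes on $(\supp\nu)^3$. It therefore vanishes on $Z^3$, where $Z$ is the real Zariski closure of $\supp\nu$.

The set $Z$ is either the plane or a finite union of points and analytic arcs. It is not covered by finitely many lines, so it contains an analytic arc of nonzero curvature. In suitable Cartesian coordinates $(t,y)$, a piece of this arc is a graph $y=\varphi(t)$ with $\varphi''>0$. Write $R=(y-\varphi(t))^nR_1$, where $n\ge0$ and $R_1$ is analytic and not identically zero on the arc. Near a point of the arc where $R_1\ne0$, the polynomial $R$ has a strict constant sign above the graph. A small triangle inscribed in the arc there has its interior above the graph, so $T_R\ne0$ at its vertices. This is a contradiction.
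\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Let $r=r_1\delta^\eta$, where $r_1\le r_0/2$ will be small in terms of $M,N,m,\eta$. The constants in Steps 2--4 do not depend on $r_1$. For $\zeta=(x,y)$ and $\zeta'=(x',y')$, put $\Lambda(\zeta,\zeta')=|d_M(x,x')-d_N(y,y')|$.

\medskip\noindent\emph{Step 1: choice of a piece.}
Consider the closed sets $S\subset M\times N$ with $\pi(S)>0$ whose two projections have diameter at most $r$. Let $\ar(S)\le1$ be the maximum of $A(x,x',x'')$ over the projection of $S$ to $M$. Suppose that the diameter $d$ of this projection is attained at $x,x'$. In normal coordinates at $x$ with $x'$ on the first axis, the projection lies in $B(d,\ar(S)/d)$. Hence
\begin{equation}\label{eq:area}
\pi(S)\le C\,\ar(S)/\delta .
\end{equation}
The supremum of $\pi(S)/\ar(S)^\eta$ is therefore finite. It is at least $cr^4$, as one sees by covering $M\times N$ with $O(r^{-4})$ small sets. Fix $S$ attaining half of the supremum, and put
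\[
\theta=\pi(S),\qquad\bar\pi=\theta^{-1}\pi|_S,\qquad\beta=\dis_1(\bar\pi).
\]
By \eqref{eq:area}, $\theta\ge c\,\delta^{4\eta}(\theta\delta)^\eta$. Thus, with constants that depend on $r_1$,
\begin{equation}\label{eq:theta}
\theta\ge c\,\delta^{6\eta},\qquad\beta\le\theta^{-2}\dis_1(\pi)\le C\delta^{-12\eta}\dis_1(\pi).
\end{equation}
By the choice of $S$, every nonempty closed $S'\subset S$ satisfies
\begin{equation}\label{eq:frostman}
\bar\pi(S')\le2\bigl(\ar(S')/\ar(S)\bigr)^\eta .
\end{equation}

\medskip\noindent\emph{Step 2: three anchors.}
The compact set
\[
G_0=\Bigl\{\zeta\in\supp\bar\pi:\int\Lambda(\zeta,\zeta')\,d\bar\pi(\zeta')\le4\beta\Bigr\}
\]
has $\bar\pi$-measure at least $3/4$. For $i=0,1,2$ we choose $\zeta^{(i)}=(x^{(i)},y^{(i)})\in G_i$ and set
\[
G_{i+1}=\{\zeta\in G_i:\Lambda(\zeta,\zeta^{(i)})\le48\beta\}.
\]
The point $\zeta^{(0)}$ is arbitrary. The point $\zeta^{(1)}$ maximizes $d_M(x^{(0)},x)$ on $G_1$, and $L$ is the maximum. Take a frame $v$ at $x^{(0)}$ with $\exp_v(L,0)=x^{(1)}$, and write $z=\exp_v^{-1}x$. The point $\zeta^{(2)}$ maximizes $|z_2|$ on $G_2$, and $w$ is the maximum. We orient $v$ so that $z^{(2)}_2=w$.

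By Markov's inequality each step removes mass at most $1/12$, so $\bar\pi(G_3)\ge1/2$. Since $\pi_M$ is absolutely continuous, $L$ and $w$ are positive. All three anchors lie in $G_3$. On $G_3$ we have $|z|\le L$ and $z\in B(L,w)$, so the marginal bound gives $Lw\ge c\,\theta\delta$. With \eqref{eq:theta}, this is the required lower bound on $Lw$.

Next, $Lw=A(x^{(0)},x^{(1)},x^{(2)})\le\ar(S)$. Let $s\ge r_1$, and let $S'$ be the set of points of $G_3$ whose normalized coordinate $\xi$ is within $s$ of a given line. Lemma \ref{lem:thin}(D) gives $\ar(S')\le CsLw$, so $\bar\pi(S')\le C_1s^\eta$ by \eqref{eq:frostman}. For small $r_1$, the set
\[
G=\{\zeta\in G_3:|\xi_2|\ge r_1\}
\]
therefore has measure at least $1/4$. Let $\nu$ be the law of $\xi$ under $\bar\pi$ conditioned on $G$. It satisfies the hypothesis of Lemma \ref{lem:triangles} with $C_0=4C_1$, once $r_1\le s_0$.

If $\beta\ge Lw^2$, then \eqref{eq:box} holds for any frame $u$ at $y^{(0)}$, because its left side is bounded. We now assume $\beta<Lw^2$.

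\medskip\noindent\emph{Step 3: trilateration in $N$.}
We have $d_N(y^{(0)},y^{(1)})=L+O(\beta)>0$. Choose a frame $u$ at $y^{(0)}$ such that, in the coordinates $\tilde z=\exp_u^{-1}y$, the point $\tilde z^{(1)}$ is on the positive first axis and $\tilde z^{(2)}_2\ge0$.

Let $\zeta\in G_3$. Then $|\tilde z|\le2L$, and the squared distances from $\zeta$ to each anchor, measured in $M$ and in $N$, agree up to $O(L^2w^2)$. By Lemma \ref{lem:thin}(B) and polarization,
\begin{equation}\label{eq:polar}
\ip{\tilde z}{\tilde z^{(i)}}=\ip z{z^{(i)}}+O\bigl(L^2w^2+(\tilde z\wedge\tilde z^{(i)})^2\bigr),\qquad i=1,2 .
\end{equation}
For $i=1$ this gives $\tilde z_1=z_1+O(L(w^2+\tilde z_2^2))$. Together with $|\tilde z|^2=|z|^2+O(L^2w^2)$, it follows that $\tilde z_2^2=z_2^2+O(L^2(w^2+\tilde z_2^2))$. For small $r_1$ we conclude that $|\tilde z_2|\le2w$, and that $\tilde z_2^{(2)}=w(1+O(L^2))$. Now \eqref{eq:polar} with $i=2$ gives $\tilde z_2\tilde z_2^{(2)}=z_2w+O(L^2w^2)$. Altogether,
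\[
\tilde z-z=(Lw^2\,W_1,\;L^2w\,W_2),\qquad W=W(\zeta)=O(1).
\]
Moreover, $W(\zeta^{(0)})=0$ and $W(\zeta^{(1)})=O(\beta/(Lw^2))$.

\medskip\noindent\emph{Step 4: eliminating the displacement.}
Let $P(\xi)$ be the Taylor polynomial of degree $m$ of $h(L\xi_1,w\xi_2)$. Then $\norm P=\norm h_{m,L,w}$, and Lemma \ref{lem:compare} applies with $\rho=CL^{m+1}\norm h_{C^{m+1}}$. Put
\[
\omega=\frac{\beta}{Lw^2}+L^2\norm P+\rho .
\]
Let $\zeta,\zeta'\in G_3$. Lemma \ref{lem:thin}(C), applied on $B(2L,2w)$, gives
\[
\frac{D_u(\tilde z,\tilde z')-D_u(z,z')}{L^2w^2}=2\ip{\xi-\xi'}{W-W'}+O\bigl(L^2(|W|+|W'|)\bigr).
\]
Also $D_u(\tilde z,\tilde z')-D_v(z,z')=O(L\Lambda(\zeta,\zeta'))$. By Lemma \ref{lem:compare},
\begin{equation}\label{eq:linear}
2\ip{\xi-\xi'}{W-W'}-(\xi\wedge\xi')\,\Omega(\xi,\xi')=O\Bigl(\frac{\Lambda(\zeta,\zeta')}{Lw^2}+L^2(|W|+|W'|)+\omega\Bigr).
\end{equation}
Define $W^\circ(\xi)=\frac12\Omega(e,\xi)\,\xi^\perp$, which is $O(\norm P)$ and vanishes at $0$ and $e$. The antisymmetry of $\Omega$ and Stokes' theorem give
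\begin{equation}\label{eq:stokes}
\begin{split}
&2\ip{\xi-\xi'}{W^\circ(\xi)-W^\circ(\xi')}-(\xi\wedge\xi')\,\Omega(\xi,\xi')\\
&\qquad=-(\xi\wedge\xi')\bigl[\Omega(e,\xi)+\Omega(\xi,\xi')+\Omega(\xi',e)\bigr]=-(\xi\wedge\xi')\,T_R(e,\xi,\xi'),
\end{split}
\end{equation}
where $R=2Q+\xi\cdot\nabla Q$. By \eqref{eq:Q}, $R$ is obtained from $P$ by multiplying its part of degree $n$ by $2/(n+3)$. In particular, $\norm R\ge c\norm P$.

Let $\zeta\in G$ and $U=W-W^\circ(\xi)$. The right side of \eqref{eq:stokes} vanishes for $\xi'=0$ and for $\xi'=e$. Taking $\zeta'=\zeta^{(0)}$ and $\zeta'=\zeta^{(1)}$ in \eqref{eq:linear}, we find that $\ip\xi U$ and $\ip{\xi-e}U$ are $O(\omega+L^2|U|)$. The same then holds for $U_1$ and $\xi_2U_2$. Since $|\xi_2|\ge r_1\ge L$,
\[
|\xi_2||U|\le C\omega+CL\,|\xi_2||U| .
\]
For small $r_1$ it follows that $|\xi_2||U|=O(\omega)$ and $L^2|W|=O(\omega)$ on $G$. Now subtract \eqref{eq:stokes} from \eqref{eq:linear} and multiply by $\xi_2\xi_2'$. For $\zeta,\zeta'\in G$ we get
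\[
\bigl|\xi_2\,\xi_2'\,(\xi\wedge\xi')\,T_R(e,\xi,\xi')\bigr|\le C\Bigl(\frac{\Lambda(\zeta,\zeta')}{Lw^2}+\omega\Bigr).
\]
The mean of $\Lambda$ over $G\times G$ is at most $16\beta$, so Lemma \ref{lem:triangles} yields $\norm P\le C\omega$. For small $r_1$, the term $L^2\norm P$ in $\omega$ is absorbed. Together with \eqref{eq:theta}, this proves \eqref{eq:box}.
\end{proof}

\subsection{The Exponent Formula}

\begin{definition}[Contact Exponent]
For $v\in FM$ and $u\in FN$, let $E(v,u)=\{(i,j):a_{ij}(v)\ne a_{ij}(u)\}$ and
\[
\alpha(v,u)=\sup_{0<\lambda\le1/2}\ \inf_{(i,j)\in E(v,u)}\bigl[(i+1)\lambda+(j+2)(1-\lambda)\bigr],
\]
with $\inf\emptyset=\infty$. The \define{contact exponent} of $M$ and $N$ is $\alpha(M,N)=\sup_{v,u}\alpha(v,u)\in[2,\infty]$.
\end{definition}

The number $\alpha(v,u)$ depends only on the Newton polygon of $z_1z_2^2\,h(z)$.

\begin{theorem}[Exponent Formula]\label{thm:exponent}
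Let $M,N$ be any two surfaces, let $p\in[1,\infty]$, and write $\eps=\delta^{-1}-1$. Then, with $\log0=-\infty$,
\[
\lim_{\delta\to0}\frac{\log\pgw_{\eps,p}(M,N)}{\log\delta}=\alpha(M,N).
\]
The exponent is infinite if $K_v$ and $K_u$ have the same Taylor series for some pair of frames. Otherwise it is finite and rational.
\end{theorem}

\begin{proof}
Fix $v,u$, a number $\lambda\in(0,1/2]$, and a real $b$ with $b\le i\lambda+j(1-\lambda)$ on $E(v,u)$. Put $a=C\delta$, with $C$ from Proposition \ref{prop:upper}, and take $L=a^\lambda$ and $w=a^{1-\lambda}$. A Taylor expansion of order greater than $b/\lambda$ bounds $h$ on $B(2L,2w)$ by a multiple of $a^b$, uniformly in small $\delta$. Proposition \ref{prop:upper} then bounds $\pgw_{\eps,p}(M,N)$ by a multiple of $\delta^{\lambda+2(1-\lambda)+b}$. Hence the lower limit is at least $\alpha=\alpha(M,N)$. If some $E(v,u)$ is empty, we are done.

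Suppose that none is empty. Each $E(v,u)$ has finitely many minimal elements for the coordinatewise order, and the corresponding coefficients of $h$ stay away from zero on a neighborhood of $(v,u)$. Cover $FM\times FN$ by finitely many such neighborhoods, centered at $(v_l,u_l)$. Then $\alpha=\max_l\alpha(v_l,u_l)$. Each $\alpha(v_l,u_l)$ is the maximum over $[0,1/2]$ of a minimum of finitely many affine functions with integer coefficients, so $\alpha$ is rational. Any $0<w\le L<1$ can be written as $L=(Lw)^\lambda$, $w=(Lw)^{1-\lambda}$ with $\lambda\in(0,1/2]$. Consequently, for all sufficiently large $m$,
\[
Lw^2\,\norm h_{m,L,w}\ge c\,(Lw)^\alpha
\]
for all frames and all such $L,w$. Let $\pi\in\C_\eps(\mu_M,\mu_N)$ and $0<\eta\le1/6$. Theorem \ref{thm:box} gives
\[
c\,\delta^{(1+6\eta)\alpha}\le C\delta^{-12\eta}\dis_1(\pi)+C\delta^{\eta(m+1)} .
\]
Take $m$ with $\eta(m+1)>2\alpha$. For small $\delta$ the last term is negligible, so $\dis_p(\pi)\ge c\,\delta^{\alpha+(6\alpha+12)\eta}$. Since $\eta$ is arbitrary, the upper limit is at most $\alpha$.
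\end{proof}

\begin{example}
Let $N$ have constant curvature $K_0$, and suppose that $K_0$ is attained by $K_M$ and is a regular value of it. Let $n\in[2,\infty]$ be the largest order to which $K_M-K_0$ vanishes along a geodesic. For finite $n$, the relevant indices are $(n,0)$ and $(0,1)$, and the best choice is $\lambda=1/(n+1)$. In all cases $\alpha(M,N)=3-\frac2{n+1}$. The exponent is $7/3$ if the level curves $\{K_M=K_0\}$ have nonvanishing geodesic curvature. It is $5/2$ if they have inflection points, all of which are ordinary.
\end{example}

The \define{robust partial GW distance} of \cite{CIJ} is $\pgw_p^k=\inf\{\frac{\eps}{1+\eps}:\pgw_{\eps,p}\le k\eps\}$. The theorem describes its dependence on $k$.

\begin{corollary}\label{cor:robust}
If $\alpha=\alpha(M,N)<\infty$, then $1-\pgw_p^k(M,N)=k^{\frac1{\alpha+1}+o(1)}$ as $k\to0$.
\end{corollary}

\begin{proof}
The left side is the supremum of those $\delta$ for which $\frac{\delta}{1-\delta}\pgw_{\delta^{-1}-1,p}(M,N)\le k$. This function of $\delta$ is positive and increasing, and it equals $\delta^{\alpha+1+o(1)}$ as $\delta\to0$.
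\end{proof}

\subsection{Related Work}

\subsubsection{Partial GW distances and partial shape matching}
The vanishing of $\pgw_{\eps,p}$ is characterized in \cite[Section 3.1]{CIJ} by the existence of isomorphic parts. Theorem \ref{thm:exponent} measures how close two surfaces come to having such parts. A penalized form of the problem and its metric properties are studied by Bai et al.\ \cite{Bai}. The estimation theory of \cite{GNG} explicitly leaves aside the robustness of the alignment, which is the subject of Section \ref{sec:stability}.

The tradeoff between the size and the distortion of matched parts was formulated as a Pareto problem by Bronstein, Bronstein, Bruckstein and Kimmel \cite{BBBK}. Bronstein and Bronstein \cite{BB} observed that it helps to penalize irregular parts. The elongated boxes in Theorem \ref{thm:exponent} are consistent with this observation. Brunton et al.\ \cite{Bru} represent partial isometries by pairs of frames, as we do.

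\subsubsection{Curvature as an obstruction to isometry}
That the distances among a few points detect the Gaussian curvature goes back to Wald \cite{Wald}. The closest quantitative results that we know come from non-Euclidean elasticity. Maor and Shachar \cite{MS} relate the elastic energy of small balls and thin bodies to curvature. Kr\"omer and M\"uller \cite{KM1,KM2} treat balls and geodesic tubes mapped into a second manifold, where the difference of the curvature tensors appears. Conti, Dolzmann and M\"uller \cite{CDM} prove an optimal rigidity estimate for maps of a compact manifold to itself. In these works the domain is prescribed, and the energy controls the differential of a Sobolev map. In Theorem \ref{thm:box} the domain is unknown, there is no map, and the curvatures may agree to high order. Qualitative statements that generic metrics have no local or global isometries are in \cite{Sun,Mou}.

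Two of our tools are borrowed from harmonic analysis. Choosing a set which maximizes mass divided by a small power of size is modeled on the two-ends reduction for the Kakeya problem \cite{Wol}. The use of Newton polygons to compute exponents follows Varchenko \cite{Var}.

\section{Stability of Partial Registration}\label{sec:stability}

We now take $N=M$. In this section, \define{generic} means belonging to a residual set in the $C^\infty$ topology.

\subsection{Curvature-Separated Surfaces}

A pair of frames depends on six parameters, so seven coefficients of the curvature should suffice to tell points apart. We use
\[
I=\{(0,0),(1,0),(2,0),(3,0),(0,1),(1,1),(2,1)\},\qquad a_I=(a_{ij})_{(i,j)\in I}:FM\to\R^7 .
\]
Each $(i,j)\in I$ satisfies $L^iw^j\ge L^2w$ for $w\le L\le1$. The exponent $3$ arises from the identity $Lw^2\cdot L^2w=(Lw)^3$. Three more coefficients are needed to handle approximate mirror symmetries.

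\begin{definition}[Curvature Separation]\label{def:sep}
A surface $M$ is \define{curvature-separated} if there is $c>0$ such that, for all $v,u\in FM$,
\begin{align}
|a_I(v)-a_I(u)|+|a_{31}(v)-a_{31}(u)|&\ge c\,d_F(v,u),\label{eq:S1}\\
|a_I(v)-a_I(u)|+\min\bigl\{|a_{40}(v)-a_{40}(u)|,\,|a_{02}(v)-a_{02}(u)|\bigr\}&\ge c\,d_M(x_v,x_u).\label{eq:S2}
\end{align}
\end{definition}

\begin{proposition}[Genericity]\label{prop:generic}
A generic metric on a closed connected $2$-manifold is curvature-separated. So is the metric induced by a generic embedding in $\R^3$.
\end{proposition}

\begin{proof}
\emph{Step 1: transversality.}
Fix a frame $v$, and let $\varphi$ agree near $x_v$ with a homogeneous polynomial of degree $n+2$ in normal coordinates. The metric $e^{2\varphi}g$ has curvature $e^{-2\varphi}(K-\Delta_g\varphi)$. Passing to it leaves the terms of $K_v$ of degree less than $n$ unchanged, and adds $-\Delta\varphi$ in degree $n$. A nonzero homogeneous differential operator with constant coefficients is surjective between the corresponding spaces of homogeneous polynomials. Hence each Taylor polynomial of $K_v$ can be prescribed freely, and depends submersively on the jet of the metric.

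A generic embedding in $\R^3$ has nowhere vanishing second fundamental form, since vanishing imposes three conditions. Write the surface as the graph of $f$ over its tangent plane, so that $K=\det\nabla^2f/(1+|\nabla f|^2)^2$. To first order, adding $\varphi$ to $f$ has the effect described above, with $-\Delta$ replaced by the nonzero operator $\operatorname{cof}(\nabla^2f(0)):\nabla^2$. The dependence is again submersive.

We use the jet and multijet transversality theorems \cite[Chapter II, \S4]{GG} in the following form. Consider $n$ equations on the jets at one point, or at two distinct points, which are submersive in the jet variables. If the points, frames and other parameters range over a manifold of dimension less than $n$, then generically the equations have no solution. Thus, generically:
\begin{enumerate}[(a)]
\item If $x_v\ne x_u$, then $a_I(v)\ne a_I(u)$.
\item If $a_{10}=a_{01}=0$, then $(a_{30},a_{21})\ne0$ and $(a_{11},a_{20}-a_{02})\ne0$.
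\item If $a_{01}=a_{11}=a_{21}=0$, then $a_{10}$, $a_{03}$ and $a_{31}$ are nonzero.
\item If $a_{10}=a_{11}=a_{30}=0$, then $a_{01}$, $a_{12}$, $a_{31}$ and $3a_{31}^2-10a_{12}a_{50}$ are nonzero.
\end{enumerate}
Indeed, failure of (a) imposes seven equations on six parameters. Each way of violating (b)--(d) imposes four equations on one frame. The last expression in (d) is submersive in $a_{50}$ where $a_{12}\ne0$.

\medskip\noindent\emph{Step 2: $a_I$ is an immersion.}
Let $X_0$ be the vector field on $FM$ which rotates the frame, and let $X_1,X_2$ transport it parallelly along its two vectors. Differentiating $\exp_vz$ along $X_1$ or $X_2$ gives a Jacobi field with vanishing initial derivative. Therefore
\begin{equation}\label{eq:X}
X_0K_v=z_1\partial_2K_v-z_2\partial_1K_v,\quad X_1K_v=\partial_1K_v-z_2\,b\,X_0K_v,\quad X_2K_v=\partial_2K_v+z_1\,b\,X_0K_v .
\end{equation}
Here $b(z)=|z|^{-2}(\hat J_z(1)/J_z(1)-1)$, where $\hat J_z$ solves the equation of $J_z$ with $\hat J_z(0)=1$ and $\hat J_z'(0)=0$. The function $b$ is smooth, its $n$-jet is determined by that of $K_v$, and
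\begin{equation}\label{eq:b}
b(z)=-\int_0^1(1-s)^2K_v(sz)\,ds+O(|z|^2).
\end{equation}
Let $X=c_0X_0+c_1X_1+c_2X_2$ with $c_1^2+c_2^2=1$. The part of $XK_v$ of degree $n$ is $c_1\partial_1+c_2\partial_2$ applied to the part of $K_v$ of degree $n+1$, plus terms that depend only on the $n$-jet of $K_v$. So $Xa_I=0$ consists of seven submersive equations in five parameters, and generically has no solution. The equation $X_0a_I=0$ forces $a_{01}=a_{11}=a_{21}=a_{10}=0$, which contradicts (c).

\medskip\noindent\emph{Step 3: the coincidences of $a_I$.}
Suppose that $a_I(v)=a_I(u)$ and $u\ne v$. By (a), $u=vO$ for an orthogonal matrix $O\ne\mathrm{Id}$, and $h=K_v\circ O-K_v$. The quadratic part of $h$ is trace-free and has no $z_1^2$ or $z_1z_2$ term. Hence $h$ has no terms of degree at most $2$, and its cubic part $h_3$ is divisible by $z_2^2$.

If $O$ is a rotation, then $a_{10}=a_{01}=0$. Moreover $a_{30}=a_{21}=0$ if $O=-\mathrm{Id}$, and the Hessian of $K_v$ is scalar otherwise. Both contradict (b). So $O$ is a reflection, $h\circ O=-h$, and $h_3$ is also divisible by $(z_2\circ O)^2$. If $O$ does not preserve the line $z_2=0$, this forces $h_3=0$. In a frame whose first vector spans the axis of $O$ we then have $a_{01}=a_{11}=a_{21}=a_{03}=0$, contradicting (c). Two cases remain:
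\begin{enumerate}[(i)]
\item $O=\operatorname{diag}(1,-1)$ and $a_{01}=a_{11}=a_{21}=0$ at $v$;
\item $O=\operatorname{diag}(-1,1)$ and $a_{10}=a_{11}=a_{30}=0$ at $v$.
\end{enumerate}
In both, $a_{31}(u)=-a_{31}(v)\ne0$. So $(a_I,a_{31})$ is an injective immersion of the compact manifold $FM$, which proves \eqref{eq:S1}.

\medskip\noindent\emph{Step 4: proof of \eqref{eq:S2}.}
By compactness and Step 2, it suffices to work near a pair $(v_0,v_0O)$ as in (i) or (ii). We treat the two terms in the minimum separately.

The quantities $a_{00}=K$ and $2(a_{20}+a_{02})=\Delta_gK$ depend only on the base point. Their differentials are
\[
dK=(a_{10},a_{01}),\qquad d\Delta_gK=(6a_{30}+2a_{12},\,2a_{21}+6a_{03})-\tfrac23K\,dK .
\]
Their determinant is $6a_{10}a_{03}$ in case (i) and $-2a_{01}a_{12}$ in case (ii). By (c) and (d), $(K,\Delta_gK)$ is a chart near $x_{v_0}$. This gives the inequality with $a_{02}$.

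Let $I'$ consist of those indices in $I\cup\{(4,0)\}$ whose monomials are invariant under $O$. Then $a_{I'}(u)=a_{I'}(uO)$. If $a_{I'}$ is an immersion at $v_0$, it follows that
\[
|a_{I'}(v)-a_{I'}(u)|\ge c\,d_F(v,uO)\ge c'd_M(x_v,x_u),
\]
which gives the inequality with $a_{40}$. In case (i), $I'=\{(i,0):i\le4\}$. By \eqref{eq:X} and (c), the restrictions of $X_1K_v$, $X_2K_v$, $X_0K_v$ to the first axis have the nonzero leading terms $a_{10}$, $a_{31}z_1^3$, $a_{31}z_1^4$. In case (ii), \eqref{eq:X} and \eqref{eq:b} show that the derivatives of $(a_{00},a_{21},a_{40})$ along $X_2,X_1,X_0$ are
\[
(a_{01},*,*),\qquad(0,3a_{31},5a_{50}),\qquad(0,2a_{12},a_{31}).
\]
These are independent by (d). In both cases $a_{I'}$ is an immersion at $v_0$.
\end{proof}

\subsection{Stability and Robustness}

We state the main theorem for measures of mass at most one, whose distortion is still defined by \eqref{eq:dis}.

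\begin{theorem}[Stability of Partial Registration]\label{thm:main}
Let $M$ be a curvature-separated surface, for instance a generic one, and let $\eta>0$. There is $C=C(M,\eta)$ with the following property. Let $\delta\in(0,1]$, and let $\pi$ be a measure on $M\times M$ of mass at most $1$ whose first marginal is at most $\delta^{-1}\mu_M$. Then, for all $\tau\in(0,1)$,
\begin{equation}\label{eq:main}
\pi\bigl\{(x,y):d_M(x,y)>C\tau^{-6}\delta^{-3-\eta}\,\dis_1(\pi)\bigr\}\le\tau .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\eta\le1$. We first show that if $\pi$ is a probability measure, then
\begin{equation}\label{eq:min}
\min_{(x,y)\in\supp\pi}d_M(x,y)\le C\delta^{-3-\eta}\,\dis_1(\pi).
\end{equation}
The hypothesis persists when $\delta$ is decreased, so we may assume that $\delta$ is less than a small constant. Apply Theorem \ref{thm:box} with $\eta'=\eta/30$ in place of $\eta$, and with $m$ such that $\eta'(m+1)\ge9$. Since $K_v$ depends smoothly on $v$, the last term in \eqref{eq:box} is at most $C\delta^9d_F(v,u)$. On the other hand, $w\ge Lw\ge c\,\delta^2$, so \eqref{eq:S1} gives
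\[
\norm h_{m,L,w}\ge c\,w^4\,d_F(v,u)\ge c\,\delta^8d_F(v,u).
\]
The last term in \eqref{eq:box} can therefore be absorbed. We have $L^iw^j\ge L^2w$ on $I$, and $\max\{L^4,w^2\}\ge L^2w$. Hence \eqref{eq:S2} gives $\norm h_{m,L,w}\ge cL^2w\,d_M(x_v,x_u)$, and
\[
d_M(x_v,x_u)\le C\delta^{-12\eta'}\,\frac{\dis_1(\pi)}{(Lw)^3}\le C\delta^{-3-30\eta'}\dis_1(\pi).
\]
As $(x_v,x_u)\in\supp\pi$, this proves \eqref{eq:min}.

For general $\pi$, suppose that the closed set $\{d_M\ge t\}$ has mass greater than $\tau$. The normalized restriction of $\pi$ to this set has first marginal at most $(\tau\delta)^{-1}\mu_M$, and distortion at most $\tau^{-2}\dis_1(\pi)$. By \eqref{eq:min}, $t\le C\tau^{-5-\eta}\delta^{-3-\eta}\dis_1(\pi)$. This implies \eqref{eq:main}.
\end{proof}

We now register data to a template $M$. The data form an arbitrary compact pmm-space $Y$, and the ground truth is a relaxed coupling $\pi^*$. To compare another relaxed coupling $\pi$ with it, we glue the two along the common part of their $Y$-marginals, as in \cite[Section 4.1]{CIJ}:
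\begin{equation}\label{eq:glue}
\gamma=\int_Y\pi^*(\cdot\,|\,y)\otimes\pi(\cdot\,|\,y)\;d(\pi^*_Y\wedge\pi_Y)(y).
\end{equation}
Here $\wedge$ is the minimum of measures. Thus $\gamma$ is the joint law on $M\times M$ of the true and the assigned position of a data point which is matched by both couplings.

\begin{corollary}[Registration with Noise and Outliers]\label{cor:outliers}
Let $M$ be curvature-separated, let $Y$ be a compact pmm-space, and let $\eta>0$, $p\in[1,\infty]$ and $\eps\in[0,\infty)\times[0,1)$. Suppose that $\pi^*\in\C_\eps(\mu_M,\mu_Y)$ has $\dis_p(\pi^*)\le\sigma$, and let $\pi$ be any minimizer for $\pgw_{\eps,p}(M,Y)$. Then, for all $\tau\in(0,1)$,
\[
\gamma\bigl\{(x,x'):d_M(x,x')\le C\tau^{-6}(1+\eps_1)^{3+\eta}\,\sigma\bigr\}\ge1-\eps_2-\tau ,
\]
where $C$ depends only on $M$ and $\eta$.
\end{corollary}

\begin{proof}
Both $Y$-marginals are at most $(1+\eps_2)\mu_Y$, so their minimum has mass at least $2-(1+\eps_2)$. Thus $\gamma$ has mass between $1-\eps_2$ and $1$. Its first marginal is at most $\pi^*_M\le(1+\eps_1)\mu_M$. The measure $\gamma$ is the projection of a measure on $M\times Y\times M$ whose two projections to $M\times Y$ are at most $\pi^*$ and $\pi$, respectively. By the triangle inequality and the optimality of $\pi$,
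\[
\dis_1(\gamma)\le\dis_1(\pi^*)+\dis_1(\pi)\le2\sigma .
\]
Apply Theorem \ref{thm:main} to $\gamma$.
\end{proof}

\begin{remark}
In Huber's contamination model, $\mu_Y=(1-\kappa)\mu_{\mathrm{in}}+\kappa\mu_{\mathrm{out}}$. Suppose that $\mu_{\mathrm{in}}$ can be coupled, with distortion $\sigma$, to the normalized area on a Borel set of measure $\delta$ in $M$. The corollary applies with $1+\eps_1=1/\delta$ and $\eps_2=\kappa/(1-\kappa)$. It places no restriction on the outliers, and it is nontrivial exactly when $\kappa<1/2$. This range cannot be extended, since for $\kappa=1/2$ the outliers may be a copy of another part of $M$.
\end{remark}

\subsection{Sharpness}

\begin{theorem}[Sharpness of the Cubic Rate]\label{thm:sharp}
Fix a closed connected $2$-manifold $M$, and write $\eps=\delta^{-1}-1$.
\begin{enumerate}[(A)]
\item There is a nonempty open set of metrics, each of which admits, for all small $\delta$, a relaxed coupling $\pi\in\C_\eps(\mu_M,\mu_M)$ with $\dis_\infty(\pi)\le C\delta^3$ and $d_M(x,y)\ge c$ on $\supp\pi$.
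\item Every metric admits, for all small $\delta$, a relaxed coupling $\pi\in\C_\eps(\mu_M,\mu_M)$ with $\dis_\infty(\pi)\le C\delta^3$ and $\pi\{d_M\ge c\,\delta^{1/4}\}\ge1/2$.
\end{enumerate}
In particular, the exponent $3+\eta$ in \eqref{eq:main} cannot be replaced by a number less than $3$ for the metrics in (A), or by a number less than $11/4$ for any metric.
\end{theorem}

\begin{proof}
For (A), let $I_0=I\setminus\{(2,1)\}=\{(i,j):i+2j<4\}$. By Step 1 of the proof of Proposition \ref{prop:generic}, there is a metric with frames $v,u$ at distinct points such that
\[
K_v=z_2+z_1^3+O(|z|^5),\qquad K_u=z_2+z_1^3+z_2^2+z_1^4+O(|z|^5).
\]
Modulo monomials outside $I_0$, formulas \eqref{eq:X} and \eqref{eq:b} give
\begin{align*}
X_0K_v&\equiv z_1,&X_1K_v&\equiv3z_1^2,&X_2K_v&\equiv1,\\
X_0K_u&\equiv z_1+2z_1z_2,&X_1K_u&\equiv3z_1^2+4z_1^3,&X_2K_u&\equiv1+2z_2 .
\end{align*}
These six polynomials are independent. So $(v,u)$ is a nondegenerate zero of the map $a_{I_0}(u)-a_{I_0}(v)$ from $FM\times FM$ to $\R^6$, and every nearby metric has a zero with distinct base points. At such a zero, $h=O(L^4)$ on $B(2L,2L^2)$. Apply Proposition \ref{prop:upper} with $w=L^2$ and $L^3=C\delta$. The distortion is $O(L\cdot L^4\cdot L^4)=O(\delta^3)$.

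For (B), take a frame $v$ at a critical point of $K$. A real binary cubic form has a real zero direction, so we can arrange $a_{30}(v)=0$. Let $u=-v$. Then $h$ is odd, with no linear terms and no $z_1^3$ term, so $h=O(L^5)$ on $B(2L,2L^3)$. Apply Proposition \ref{prop:upper} with $w=L^3$ and $L^4=C\delta$. The distortion is $O(L\cdot L^6\cdot L^5)=O(\delta^3)$. Since $F_u(t,s)=F_v(-t,-s)$, the half of the mass with $|t|\ge L/200$ moves by at least $cL$.
\end{proof}

\begin{remark}
Part (A) limits every registration method. Let $Y$ be the box $B(L/100,w/100)$ from its proof, with the uniform measure and the distances pulled back by $F_v$. The maps $F_v$ and $F_u$ give two ground truths for the same data. Both have noise $O(\delta^3)$, and they are a fixed distance apart. On the curvature-separated metrics of this open set, partial GW registration therefore tolerates the largest possible noise, up to a factor $\delta^{o(1)}$.
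\end{remark}

The same count governs accidental matches between unrelated surfaces.

\begin{corollary}[The Generic Contact Exponent]
Fix two closed connected $2$-manifolds $M$ and $N$. Then $\alpha(M,N)\le3$ for an open dense set of pairs of metrics, and $\alpha(M,N)=3$ for a nonempty open set.
\end{corollary}

\begin{proof}
The condition that $a_I(v)\ne a_I(u)$ for all $v\in FM$ and $u\in FN$ is open by compactness, and dense by transversality. It implies $\alpha\le3$, because $(i+1)\lambda+(j+2)(1-\lambda)\le3$ for $(i,j)\in I$ and $\lambda\le1/2$. The construction in Theorem \ref{thm:sharp}(A), carried out with $v\in FM$ and $u\in FN$, gives a nonempty open set of pairs for which some $E(v,u)$ avoids $I_0$. For these, $\lambda=1/3$ shows that $\alpha\ge3$.
\end{proof}

\end{document}
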